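# Oracle Rates for Structured Sparsity Under Hidden Group Repartitioning

Claude

*Autonomous unpublished manuscript*

## Abstract

Structured sparsity lowers the sample complexity of $k$-sparse regression from $k\log(d/k)$ to as little as $k$, provided that the groups are known. In practice they are often unknown and change over time. We show that this benefit can be obtained without knowing them. We study a stream of Gaussian regression tasks that are sparse with respect to a hidden partition, which is edited by $K$ unannounced feature moves. Let $\kappa$ be the sample complexity of one task when the partition is known. Our polynomial-time online algorithm uses $O(\kappa)$ samples per task. It attains the known-partition error on all but $\widetilde O(d(d+K)/\kappa^2)$ tasks and an exponentially small fraction of the rest. The coefficients may be adversarial, and no signal-strength or identifiability condition is needed. The same algorithm handles hidden overlapping groups, hierarchies and lattices. Under a hidden-submatrix hypothesis, the number of lost tasks is nearly optimal for polynomial-time learners when $\kappa\gg\sqrt d$, although exhaustive search needs only $\widetilde O((d+K)/\kappa)$ tasks.

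## 1 Introduction

Estimating a $k$-sparse vector in $\mathbb R^d$ from $n$ noisy linear measurements incurs a squared error of order $\sigma^2k\log(d/k)/n$ [Verzelen, 2012]. Structured sparsity removes the logarithm. If the support consists of $g$ groups from a known partition, then $O(\kappa)$ samples suffice and the error is $O(\sigma^2\kappa/n)$, where $\kappa=k+g\log d$ [Huang and Zhang, 2010, Lounici et al., 2011]. Similar gains hold for known trees and graphs [Baraniuk et al., 2010, Huang et al., 2011].

These guarantees require the right structure as input. Li [2026] stresses that the right partition is seldom available and is revised during the life of a model. That paper decomposes a revision into elementary edits and transports a trained optimum along them. Someone must still supply the new partition. We ask whether a learner can perform as if it always had the right partition, when it is told neither the partition nor the edits.

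One task is not enough, because every sparse vector is supported on one group of some partition. Information must be pooled across tasks, and this meets three obstacles. With $O(\kappa)$ samples, the individual supports cannot in general be estimated before the groups are known. There are $e^{\Theta(d\log d)}$ partitions, and the data need not identify any of them. Finally, a wrongly learned structure attracts false positives, which can invalidate the later iterations of a solver that reuses its samples.

**Our Contributions.** Our contributions are three-fold.

1. We give a polynomial-time online algorithm with the sample size and error of the known-partition oracle, up to constant factors. It loses $\widetilde O(d^2/\kappa^2)$ tasks to the unknown initial partition and $\widetilde O(d/\kappa^2)$ tasks per move (Corollary 3.4).
2. We prove this for a general class of multiscale structures (Theorem 3.3). One algorithm thus covers hidden overlapping groups, hierarchies and graphs, without being told which kind it faces.
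3. We show that both costs in item 1 are nearly optimal in polynomial time, under a hidden-submatrix hypothesis (Theorem 5.2). Exhaustive search is better by a factor of about $d/\kappa$ (Proposition 5.3).

**Related Works.** Shervashidze and Bach [2015] identify inferring the relevant groups from data as a key open problem. They propose variational inference across tasks, with a greedy search over groups. Hernández-Lobato and Hernández-Lobato [2013] learn pairwise dependencies in a Bayesian model, and Frecon et al. [2018] relax the choice of partition to a bilevel program. Other methods learn contiguous blocks in a known feature order; see Furuhashi et al. [2026]. To our knowledge, none of these methods is proved to attain the known-structure rate, even for a fixed partition.

We use several existing ideas. Our solver is model-based iterative hard thresholding [Blumensath and Davies, 2009, Baraniuk et al., 2010]. Its selection rule is a discrete relative of the moat growing of Goemans and Williamson [1995], which Hegde et al. [2015] applied to known graphs. Lemma D.2(b) is a uniform, weighted form of the sampling lemma of Karger et al. [1995]. The multiplicative update and its potential follow Littlestone [1988] and Herbster and Warmuth [2001]. Our lower bound follows the reduction approach of Ma and Wu [2015] and Brennan et al. [2018]. Even et al. [2024] give evidence for a related computational gap in clustering.

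## 2 Preliminaries

**Notation.** Let $d\ge4$, $[d]=\{1,\dots,d\}$ and $L=\lceil\log_2d\rceil$. The norm $\|\cdot\|$ is Euclidean, and $z_U$ is $z$ with the coordinates outside $U$ set to zero. We write $ij$ for an unordered pair of distinct coordinates. For a graph $P$, we write $P(ij)\in\{0,1\}$ for its edge indicator, $P[S]$ for the subgraph induced on $S$, and $\operatorname{ind}(P)$ for its independence number. Running time counts real arithmetic operations and random draws.

**Setup.** Tasks $t=1,\dots,T$ arrive in order. Task $t$ has an unknown vector $w_t\in\mathbb R^d$ and provides $2n$ independent samples, split into two halves:
$$y=Xw_t+\sigma\xi,\qquad y'=X'w_t+\sigma\xi'.$$
The rows of $X,X'\in\mathbb R^{n\times d}$ are $N(0,\Sigma)$, and $\xi,\xi'\sim N(0,I_n)$ are independent of them. The learner outputs $\hat w_t$ before the next task arrives.

### 2.1 Learning Objective & Hidden Repartitioning

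For a partition $\mathcal G$ of $[d]$, the group complexity of $w$ is
$$\kappa_{\mathcal G}(w)=\sum_{b\in\mathcal G:\ w_b\ne0}(|b|+L).$$
We suppose that $\kappa_{\mathcal G_t}(w_t)\le\kappa$ for hidden partitions $\mathcal G_1,\dots,\mathcal G_T$, which evolve by the primitives of Li [2026]. Only `MOVE_FEATURE`, which reassigns one feature, changes which features are grouped together. We allow $K$ such moves in total and treat the other primitives as free.

The goal is the oracle error $\|\hat w_t-w_t\|^2=O(\sigma^2\kappa/n)$. For equal group sizes and $\kappa\le d^{1-\varepsilon}$, this order is minimax even when $\mathcal G_t$ is known [Lounici et al., 2011].

**Assumption 2.1 (Sampling).** *The learner knows $\kappa$, $\sigma>0$ and $\Sigma$, where $I\preceq\Sigma\preceq\Lambda I$. The vector $w_t$ and the hidden structure at time $t$ may depend arbitrarily on everything that happened in earlier tasks.*

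We use two standard facts.

**Lemma 2.2 (Gaussian Concentration).** *Let $x\ge0$.*

*(a) [Davidson and Szarek, 2001] A standard Gaussian $n\times k$ matrix has norm at most $\sqrt n+\sqrt k+x$ with probability at least $1-e^{-x^2/2}$. If $k\le n$, its least singular value is at least $\sqrt n-\sqrt k-x$ with the same probability.*

*(b) [Laurent and Massart, 2000] If $\xi\sim N(0,I_n)$, then $|\|\xi\|^2-n|\le2\sqrt{nx}+2x$ with probability at least $1-2e^{-x}$.*

## 3 Theory

### 3.1 Multiscale Structures

We describe a structure by listing, for each $r$, the neighbours of a feature that can be named with about $r$ bits.

**Definition 3.1 (Structure, Complexity and Distance).** *A structure of width $\Delta\ge1$ is a sequence $\mathbf P=(P_1,\dots,P_L)$ of graphs on $[d]$ in which $P_r$ has maximum degree at most $\Delta_r:=\min(2^r,\Delta)$. Define*
$$\operatorname{cx}_{\mathbf P}(S)=|S|+\sum_{r=1}^L\operatorname{ind}(P_r[S]),\qquad \operatorname{dist}(\mathbf P,\mathbf P')=\sum_{r=1}^L\sum_{ij}|P_r(ij)-P_r'(ij)|.$$

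**Proposition 3.2 (Expressivity).** *Fix $\varepsilon\in(0,1)$. Each object below determines a structure with the stated width and complexity bound.*

| | Hidden object | $S$ is contained in | Width | Bound on $\operatorname{cx}(S)$ |
|---|---|---|---|---|
| (a) | Groups, with each feature in at most $h$ of them | $g$ groups with sizes summing to $k$ | $hL$ | $(4+\log_2h)k+gL$ |
| (b) | A complete binary tree whose leaves are the features | A $k$-node subtree containing the root | $2d^\varepsilon$ | $k/\varepsilon$ |
| (c) | A graph whose radius-$s$ balls have at most $(s+1)^a$ vertices, such as a lattice | $g$ connected sets with sizes summing to $k$ | $(L+1)^a$ | $O_a(k)+gL$ |
| (d) | Any graph of maximum degree $a$ | As in (c) | $d^\varepsilon$ | $O_{a,\varepsilon}(k\log L)+gL$ |

For bounded $h$, rows (a)–(c) have the order of the coding complexities that Huang et al. [2011] obtain when the object is known. In (a), $\log d$ replaces the logarithm of the number of groups.

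### 3.2 Oracle Rates

Algorithm 1, given in Section 4, has two modes. The *cautious* mode learns only from tasks that it fits poorly. The *eager* mode learns from every task.

**Theorem 3.3 (Oracle Rates for Hidden Structures).** *There is a constant $C$, depending only on $\Lambda$, with the following property. Let $\Delta L\le\kappa\le d$ and $n\ge C\kappa$. Under Assumption 2.1, suppose that there are structures $\mathbf P^{(t)}$ of width $\Delta$ with*
$$\operatorname{cx}_{\mathbf P^{(t)}}(\operatorname{supp}w_t)\le\kappa\ \text{ for all }t,\qquad\sum_{t<T}\operatorname{dist}(\mathbf P^{(t)},\mathbf P^{(t+1)})\le R.$$
*Put $D=d\Delta L$ and $M=LD(D+R)/\kappa^2$.*

*(i) In cautious mode,*
$$\mathbb E\,\#\Big\{t:\|\hat w_t-w_t\|^2>C\frac{\sigma^2\kappa}{n}\Big\}\le C\big(M+Te^{-\kappa^2/n}\big).$$

*(ii) In eager mode, if $n\le e^\kappa$,*
$$\frac1T\sum_{t=1}^T\mathbb E\min\{\|\hat w_t-w_t\|^2,\sigma^2\}\le C\frac{\sigma^2\kappa}{n}\Big(1+\frac MT\Big).$$

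The algorithm is not given the structures, $R$ or $T$. When $n=O(\kappa)$, the fraction $e^{-\kappa^2/n}$ in (i) is exponentially small in $\kappa$. Part (ii) also covers sample sizes above $\kappa^2$. Neither bound depends on the magnitudes of the coefficients.

**Corollary 3.4 (Hidden Repartitioning).** *In the setting of Section 2.1, let $L^2\le\kappa\le d/4$. Run Algorithm 1 with width $L$ and complexity parameter $4\kappa$. Then both conclusions of Theorem 3.3 hold, for a larger $C$, with*
$$M=\frac{d(d+K)L^5}{\kappa^2}.$$

For example, let $\kappa=d^{3/4}$. Up to logarithms, $\sqrt d$ tasks suffice to reach the oracle rate, even if $\sqrt d$ features change groups between every two consecutive tasks.

## 4 Algorithmic Solution

The algorithm keeps a weight $A_r(ij)>0$ for each scale $r\in[L]$ and each pair $ij$. For every task it samples graphs $H_1,\dots,H_L$ from these weights and uses them in the following rule.

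**Cluster thresholding $\mathsf{CT}(z,\tau)$.** Give coordinate $j$ exactly $\lfloor z_j^2/\tau^2\rfloor$ coins. Initially each coordinate is its own live cluster. For $r=1,\dots,L$, perform two steps.

- *Pay.* Each live cluster spends one coin belonging to one of its members. A cluster that cannot pay is discarded permanently.
- *Merge.* While an edge of $H_r$ joins two different live clusters, merge them. Then let $\mathcal C_r$ be the set of pairs whose coordinates lie in two different live clusters.

Return $z_V$, where $V$ is the set of coordinates still live at the end.

Write $\hat\rho(x)=\|y-Xx\|/\sqrt n$ and $\phi(s)=2^{-1/2}-e^{-s^2/2}$.

> **Algorithm 1: Structure-Adaptive Thresholding**
>
> **Input:** $\kappa,\Delta,\sigma,\Sigma,\Lambda$. Set $\eta=\kappa/(d\Delta L)$, $B=10^7\Lambda^2$, and all $A_r(ij)=d^{-3}$.
>
> For each task:
>
> 1. Independently for all $r$ and $ij$, put $ij$ in $H_r$ with probability $1-\exp(-2^rA_r(ij))$.
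> 2. Set $\hat w=0$. Repeat
> $$\bar w\leftarrow\hat w,\quad z\leftarrow\bar w+\tfrac1n\Sigma^{-1}X^\top(y-X\bar w),\quad\tau\leftarrow\tfrac{50}{\sqrt n}\hat\rho(\bar w),\quad\hat w\leftarrow\mathsf{CT}(z,\tau)$$
> until $\hat\rho(\hat w)\ge\hat\rho(\bar w)/2$ or $\hat\rho(\hat w)\le\sigma/2$. **Output** $\hat w$.
> 3. If the mode is eager, or if $\hat\rho(\hat w)^2>\sigma^2(1+B\kappa/n)$, update the weights using $\bar w$ and $\mathcal C_r$ from the last pass:
>    - (a) Set $s=y'-X'\bar w$, draw $\zeta\sim N(0,I-\Sigma^{-1})$, and set $Y=(n\bar w+\Sigma^{-1}X'^\top s)/\|s\|+\zeta$.
>    - (b) For each $r$ and $ij\in\mathcal C_r$, multiply $A_r(ij)$ by $1+\eta\,\phi(Y_i)\phi(Y_j)$.
>    - (c) For each $r$ and each $j$ in turn, if $\sum_iA_r(ij)>\Delta_r$, rescale these weights so that they sum to $\Delta_r$.
>    - (d) Add $d^{-3}$ to every weight.

Every pass but the last halves $\hat\rho$. After $\Sigma$ has been factored once, a task therefore takes $O((nd+d^2L)\log(2+\|y\|/\sigma))$ operations.

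The coins serve two purposes. First, false positives survive only by paying for their own description. This keeps all iterates in a family of $e^{O(\kappa)}$ supports, even when the weights are wrong, so the same samples can be reused. Second, a large loss of signal forces many hidden edges to lie between clusters. The current weights put little mass between those clusters, since otherwise they would have merged. A failed task thus moves the weights toward the hidden structure in expectation.

## 5 Optimality Study

We now ask whether the bound $d(d+K)/\kappa^2$ can be improved.

**Hypothesis 5.1 (Hidden Submatrix).** *Fix any $a>0$ and $\beta\in(1/2,1)$. Let $Z$ be a standard Gaussian $N\times N$ matrix, and let $u,v\in\{0,1\}^N$ have independent Bernoulli$(N^{-\beta})$ entries. Every randomized polynomial-time test, possibly non-uniform, distinguishes $Z+auv^\top$ from $Z$ with advantage $o(1)$.*

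This is the Gaussian analogue of the planted clique conjecture. The reduction of Ma and Wu [2015] from edge density $1/2$ gives only $a=O(1/\sqrt{\log N})$. A constant $a$ follows in the same way from the hardness of detecting a planted biclique at density $p=\exp(-(\ln N)^{2/3})$. Indeed, let $\nu$ be $N(a,1)$ conditioned on $e^{ax-a^2/2}\le1/(2p)$, which changes it by $o(N^{-2})$ in total variation. Replace edges by draws from $\nu$ and non-edges by draws from $(N(0,1)-p\nu)/(1-p)$.

**Theorem 5.2 (Computational Lower Bound).** *Assume Hypothesis 5.1, and fix $\alpha,\varepsilon\in(0,1)$ and $C\ge1$. Let $\Sigma=I$, $\sigma=1$ and $\kappa=\lceil d^\alpha\rceil$. Let $n$ and $K$ be polynomially bounded in $d$, with $n\ge\max(\kappa,dL^5/\kappa)$. Put*
$$T=(1+\lfloor K/d\rfloor)\,\big\lceil(d/(100\kappa))^{2-\varepsilon}\big\rceil.$$
*For every polynomial-time learner and all large $d$, some instance of Section 2.1 has*
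$$\mathbb E\,\#\{t:\|\hat w_t-w_t\|^2>C\kappa/n\}\ge T/2.$$
*This holds even if the learner sees all tasks at once.*

Here $T$ is within a factor $d^{\varepsilon}$ of the $M$ in Corollary 3.4. For $\alpha>1/2$, the condition on $n$ is simply $n\ge\kappa$. The next result shows that the barrier is computational.

**Proposition 5.3 (Exhaustive Search).** *Let $n\ge4\kappa$. An estimator that knows $K$ and sees all tasks achieves the bound of Theorem 3.3(ii) with $M=(d+K)\ln(dT)/\kappa$ on every fixed instance of Section 2.1.*

## References

R. Baraniuk, V. Cevher, M. Duarte, and C. Hegde. Model-based compressive sensing. *IEEE Trans. Inform. Theory*, 56(4), 2010.

T. Blumensath and M. Davies. Iterative hard thresholding for compressed sensing. *Appl. Comput. Harmon. Anal.*, 27(3), 2009.

M. Brennan, G. Bresler, and W. Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. *COLT*, 2018.

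K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

B. Even, C. Giraud, and N. Verzelen. Computation-information gap in high-dimensional clustering. *COLT*, 2024.

J. Frecon, S. Salzo, and M. Pontil. Bilevel learning of the group lasso structure. *NeurIPS*, 2018.

T. Furuhashi, H. Hontani, Q. Zhao, and T. Yokota. Deep unfolded latent optimally partitioned-$\ell_2/\ell_1$ networks for data-driven block-sparse recovery. arXiv:2606.12740, 2026.

M. Goemans and D. Williamson. A general approximation technique for constrained forest problems. *SIAM J. Comput.*, 24(2), 1995.

C. Hegde, P. Indyk, and L. Schmidt. A nearly-linear time framework for graph-structured sparsity. *ICML*, 2015.

M. Herbster and M. Warmuth. Tracking the best linear predictor. *JMLR*, 1, 2001.

D. Hernández-Lobato and J. M. Hernández-Lobato. Learning feature selection dependencies in multi-task learning. *NeurIPS*, 2013.

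J. Huang and T. Zhang. The benefit of group sparsity. *Ann. Statist.*, 38(4), 2010.

J. Huang, T. Zhang, and D. Metaxas. Learning with structured sparsity. *JMLR*, 12, 2011.

D. Karger, P. Klein, and R. Tarjan. A randomized linear-time algorithm to find minimum spanning trees. *J. ACM*, 42(2), 1995.

B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.*, 28(5), 2000.

D. Li. Efficient fine-tuning for structured sparsity under group repartitioning. *NeurIPS*, 2026.

N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2, 1988.

K. Lounici, M. Pontil, S. van de Geer, and A. Tsybakov. Oracle inequalities and optimal inference under group sparsity. *Ann. Statist.*, 39(4), 2011.

Z. Ma and Y. Wu. Computational barriers in minimax submatrix detection. *Ann. Statist.*, 43(3), 2015.

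N. Shervashidze and F. Bach. Learning the structure for structured sparsity. *IEEE Trans. Signal Process.*, 63(18), 2015.

N. Verzelen. Minimax risks for sparse regressions: Ultra-high dimensional phenomenons. *Electron. J. Stat.*, 6, 2012.

# Appendix

## A Formal Definitions

Fix one task and condition on the past. Then $w$, its support $S$, the structure $\mathbf P$ and the weights are fixed, and $|S|\le\kappa$. The initialization and steps 3(c)–(d) ensure that
$$d^{-3}\le A_r(ij)\le d,\qquad\sum_iA_r(ij)\le2\Delta_r.\tag{1}$$

**Description trees.** Form a multigraph on $\{*\}\cup([d]\setminus S)$ as follows. Each edge of $H_r$ that is not inside $S$ gives an edge of length $r$, with an endpoint in $S$ replaced by $*$. In addition, each $j\notin S$ is joined to $*$ by a *default* edge of length $L$.

A *description tree* $\mathcal T$ is a subtree of this multigraph containing $*$, possibly with no edges. Let $\ell(\mathcal T)$ be its total length, and let $U_{\mathcal T}$ be the union of $S$ with its vertices other than $*$. Thus $|U_{\mathcal T}|\le\kappa+\ell(\mathcal T)$. The tree is *short* if $\ell(\mathcal T)\le\kappa$. A vector is *short* if it is supported in $U_{\mathcal T}$ for some short tree.

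**Missed edges and cross weight.** Let $Q\subseteq S$. For a run of $\mathsf{CT}$, put
$$\operatorname{miss}(Q)=\sum_r\ \sum_{ij\in\mathcal C_r:\ i,j\in Q}P_r(ij).$$
Let $W_r(Q)$ be the sum of $A_r(ij)$ over the pairs in $Q$ whose coordinates lie in different components of $H_r[Q]$.

**Residual scale, gain and potential.** Put $\rho(x)^2=\|\Sigma^{1/2}(w-x)\|^2+\sigma^2$ and
$$\Gamma=\sum_r\sum_{ij\in\mathcal C_r}\big(P_r(ij)-A_r(ij)\big)\phi(Y_i)\phi(Y_j),$$
$$\Phi=\sum_r\sum_{ij}\big(A_r(ij)-P_r(ij)-P_r(ij)\ln A_r(ij)\big).$$
The gain $\Gamma$ uses the weights before the update. Every term of the potential $\Phi$ is nonnegative.

## B Limitations

We assume exact sparsity, Gaussian designs with known covariance, and known $\kappa$, $\Delta$ and $\sigma$. The constants are large, and we report no experiments. The algorithm estimates the vectors $w_t$; it does not output a partition or an $\ell_{p,1}$-regularized optimum. For general bounded-degree graphs we lose a factor $\log\log d$ against the known-graph rate, and for overlap $h$ we lose a factor $\log(2h)$. Theorem 5.2 is conditional and does not cover $n<dL^5/\kappa$.

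## C Proof of Proposition 3.2 and Corollary 3.4

If $S$ is covered by $q$ cliques of $P_r$, then $\operatorname{ind}(P_r[S])\le q$.

*(a)* Let $k_r=\min(L,\lceil2^r/h\rceil)$. Split each group into blocks of size $k_r$ and at most one smaller block, and make each block a clique of $P_r$. The degrees are at most $h(k_r-1)\le\min(2^r,hL)$. We have $\operatorname{ind}(P_r[S])\le k/k_r+g$. The bound follows from
$$\sum_r\frac1{k_r}\le1+\sum_r\min(1,h2^{-r})\le3+\log_2h.$$

*(b)* Let $r_0=\lceil\varepsilon L\rceil$. In $P_r$, join the leaves that share an ancestor at height $\min(r,r_0)$. Let $N_r$ count the ancestors of $S$ at height $r$. This sequence is nonincreasing and $\sum_{r\ge0}N_r\le k$. Hence
$$\operatorname{cx}(S)\le N_0+\frac L{r_0}\sum_{r=1}^{r_0}N_r\le k/\varepsilon.$$

*(c), (d)* In $P_r$, join the vertices at distance at most $s_r$. Take $s_r=\min(L,\lfloor2^{r/a}\rfloor-1)$ in (c) and $s_r=\lfloor\log_{a+1}\Delta_r\rfloor$ in (d). The degree bounds hold in both cases.

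A connected set of size $k'$ is visited by a closed walk of length less than $2k'$. It therefore contains at most $1+2k'/(s_r+1)$ vertices at pairwise distance greater than $s_r$. So
$$\operatorname{cx}(S)\le k+gL+2k\sum_r\frac1{s_r+1}.$$
The last sum is $O_a(1)$ in (c) and $O_{a,\varepsilon}(\log L)$ in (d). ∎

*Proof of Corollary 3.4.* Use (a) with $h=1$, so that $\operatorname{cx}(\operatorname{supp}w_t)\le4\kappa$. When a feature $j$ moves, repair the blocks at each scale as follows. Remove $j$ from its block. If its old group has another incomplete block, fill the vacancy with a feature from that block. Then insert $j$ into the incomplete block of its new group, creating one if necessary.

At most two features change blocks, so at most $4L$ edges change per scale. Hence $R\le4KL^2$ and $D=dL^2$, and Theorem 3.3 applies. ∎

## D Proof of Theorem 3.3

We take $n\ge6400\kappa$ throughout.

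### D.1 Two Properties of Cluster Thresholding

**Lemma D.1.** *Consider any run of $\mathsf{CT}(z,\tau)$, with final live set $V$.*

*(a) Some description tree has $U_{\mathcal T}=S\cup V$ and $\ell(\mathcal T)\le\|z_{V\setminus S}\|^2/\tau^2$.*

*(b) Every $Q\subseteq S\setminus V$ satisfies $\|z_Q\|^2/\tau^2\le\operatorname{miss}(Q)+2\kappa$.*

*Proof.* (a) Let $F=V\setminus S$. Clusters are merged and discarded whole, so every cluster is contained in $V$ or disjoint from it. Let $p_r$ count the clusters contained in $F$ after stage $r$, with $p_0=|F|$.

We build a forest on $\{*\}\cup F$. After stage $r$, its components will be these $p_r$ clusters and one component containing $*$. The merges of stage $r$ inside $V$ can be reproduced by adding $p_{r-1}-p_r$ edges that come from $H_r$. At the end, attach the remaining $p_L$ clusters to $*$ by default edges. The resulting tree has length
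$$\sum_{r=1}^Lr(p_{r-1}-p_r)+Lp_L=\sum_{r=1}^Lp_{r-1}.$$
At stage $r$, each of the $p_{r-1}$ clusters spends a coin belonging to $F$. The length is therefore at most the number of coins given to $F$.

(b) Let $m_r$ count the live clusters that meet $Q$ after stage $r$. Every coin of $Q$ is spent before its owner is discarded, and it is spent by a cluster meeting $Q$. Hence $Q$ received at most $|Q|+\sum_rm_r$ coins.

Choose a representative in $Q$ from each of the $m_r$ clusters. The subgraph of $P_r$ on these representatives has at most $\operatorname{ind}(P_r[S])$ components. It thus has at least $m_r-\operatorname{ind}(P_r[S])$ edges, all of which lie in $\mathcal C_r$. So $Q$ received at most $\operatorname{cx}(S)+\operatorname{miss}(Q)$ coins. Rounding down the coin counts lost at most $|Q|\le\kappa$. ∎

### D.2 The Sampled Graphs

**Lemma D.2.** *Each of the following holds with probability at least $1-e^{-2\kappa}$.*

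*(a) $\sum_{\mathcal T}e^{-4\ell(\mathcal T)}\le e^{4\kappa}$. In particular, there are at most $e^{8\kappa}$ short trees.*

*(b) $W_r(Q)\le10\kappa2^{-r}$ for all $r$ and all $Q\subseteq S$.*

*Proof.* (a) Give the possible edge arising from $ij$ at scale $r$ the weight $2^rA_r(ij)e^{-4r}$. Give each default edge the weight $e^{-4L}$. The weight of a possible tree is the product of its edge weights. By independence, the expectation of the sum in (a) is at most the total weight of all possible trees.

By (1), the weights of the non-default edges at any coordinate sum to at most $2\sum_{r\ge1}(4e^{-4})^r<1/e$. The weights at $*$ sum to at most $|S|/e+de^{-4L}\le(\kappa+1)/e$.

Let $f_h(j)$ be the total weight of the possible trees that are rooted at $j$, avoid $*$, and have height at most $h$. Then $f_0(j)=1$. Decompose a tree at its root and ignore the disjointness of the branches. This gives
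$$f_{h+1}(j)\le\prod_{\text{edges }ji,\ i\ne*}\big(1+\text{weight}\cdot f_h(i)\big).$$
By induction $f_h(j)\le e$ for all $h$ and $j$. The same decomposition at $*$ bounds the total weight by $e^{\kappa+1}\le e^{2\kappa}$. Markov's inequality gives (a).

(b) Fix $r$ and $Q$, and reveal the pairs of $Q$ in a fixed order. Call a pair *open* if its ends are not connected by the edges revealed earlier. For an open pair, let $x=2^rA_r(ij)$. Multiply a running product by $1/2$ if the pair is an edge, and by $e^{x/2}$ otherwise. The conditional mean of this factor is
$$\tfrac12(1-e^{-x})+e^{-x/2}=1-\tfrac12(1-e^{-x/2})^2\le1.$$
At most $\kappa$ open pairs are edges. Every pair counted in $W_r(Q)$ is open and is not an edge. Thus $\mathbb E\exp(2^{r-1}W_r(Q))\le2^\kappa$. By Markov's inequality and a union bound over $r$ and $Q$, (b) fails with probability at most $L4^\kappa e^{-5\kappa}\le e^{-2\kappa}$. ∎

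### D.3 Reusing the Samples

Let $\delta=20\sqrt{\kappa/n}\le1/4$.

**Lemma D.3.** *There is an event $\mathcal E$, determined by the graphs and the first half of the data, with $\Pr(\mathcal E)\ge1-5e^{-2\kappa}$. On $\mathcal E$, the conclusions of Lemma D.2 hold, and every pass of step 2 satisfies*
$$\tfrac34\rho(x)^2\le\hat\rho(x)^2\le\tfrac54\rho(x)^2\quad\text{for }x\in\{\bar w,\hat w\},\tag{2}$$
$$\|(z-w)_{S\cup V}\|^2\le\kappa\tau^2,\tag{3}$$
$$\big|\hat\rho(\hat w)^2-\omega^2-\sigma^2\|\xi\|^2/n\big|\le\delta\omega^2+2\delta\sigma\omega,\quad\text{where }\omega=\|\Sigma^{1/2}(w-\hat w)\|.\tag{4}$$

*Proof.* Fix graphs that satisfy Lemma D.2. The matrix $Z=[X\Sigma^{-1/2},\xi]$ is standard Gaussian. For a short tree $\mathcal T$, let
$$E_{\mathcal T}=\{(\Sigma^{1/2}v,c):\operatorname{supp}v\subseteq U_{\mathcal T},\ c\in\mathbb R\}.$$
This space has dimension at most $3\kappa$. Apply Lemma 2.2(a) with $x^2=20\kappa$ to each short tree. Except with probability $2e^{-2\kappa}$,
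$$|a^\top(Z^\top Z/n-I)a'|\le\delta\|a\|\|a'\|\quad\text{for all short }\mathcal T\text{ and all }a,a'\in E_{\mathcal T}.\tag{5}$$

Next let $\mathcal T$ be short, and let $\mathcal T'$ be any description tree, of length $\ell'$. Let $E'$ be the orthogonal projection of $\{(\Sigma^{-1/2}a,0):\operatorname{supp}a\subseteq U_{\mathcal T'}\}$ onto $E_{\mathcal T}^\perp$. Let $\Pi$ be the orthogonal projection onto $ZE_{\mathcal T}$.

Given $Z|_{E_{\mathcal T}}$, the map $\Pi Z|_{E'}$ is a standard Gaussian matrix of size at most $3\kappa\times(\kappa+\ell')$. By Lemma 2.2(a) with $x^2=28\kappa+8\ell'$,
$$\|\Pi Z|_{E'}\|\le9\sqrt{\kappa+\ell'}\tag{6}$$
except with probability $e^{-14\kappa-4\ell'}$. By Lemma D.2(a), these probabilities sum over all $(\mathcal T,\mathcal T')$ to at most $e^{-2\kappa}$. Let $\mathcal E$ be the event that Lemma D.2, (5) and every instance of (6) hold.

Work on $\mathcal E$, and suppose that $\bar w$ is short, with tree $\mathcal T$. Put $\tilde v=(\Sigma^{1/2}(w-\bar w),\sigma)\in E_{\mathcal T}$. Then $Z\tilde v=y-X\bar w$, so (5) gives (2) for $\bar w$.

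For a unit vector $a$ supported in $U_{\mathcal T'}$, put $\tilde a=(\Sigma^{-1/2}a,0)$. Then $\|\tilde a\|\le1$ and
$$\langle a,z-w\rangle=\tilde a^\top(Z^\top Z/n-I)\tilde v.$$
Split $\tilde a$ into its components in $E_{\mathcal T}$ and $E'$, and apply (5) and (6) respectively. This gives
$$\|(z-w)_{U_{\mathcal T'}}\|\le\delta\rho(\bar w)+9\hat\rho(\bar w)\sqrt{\frac{\kappa+\ell'}n}\le33\hat\rho(\bar w)\sqrt{\frac{\kappa+\ell'}n}\le\tau\sqrt{\frac{\kappa+\ell'}2}.\tag{7}$$

Now take $\mathcal T'$ from Lemma D.1(a). Since $w$ vanishes outside $S$,
$$\ell'\le\|(z-w)_{V\setminus S}\|^2/\tau^2\le(\kappa+\ell')/2.$$
Hence $\ell'\le\kappa$. So $\hat w$ is short, and (7) gives (3). The initial vector $0$ is short, so by induction all iterates are short and (2) holds for all of them. Finally, (4) follows by expanding $\hat\rho(\hat w)^2$ and applying (5) to $(\Sigma^{1/2}(w-\hat w),0)$ and $(0,\sigma)$. ∎

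### D.4 A Large Error Gives a Large Gain

**Lemma D.4.** *Condition on the graphs and the first half of the data, and suppose that $\mathcal E$ holds. With $\tau$ from the last pass,*
$$\mathbb E\,\Gamma\ge\frac{\|\hat w-w\|^2}{8\tau^2}-22\kappa.$$

*Proof.* Let $Q=\{j\in S\setminus V:|w_j|\ge\tau\}$. By (3) and Lemma D.1(b),
$$\|\hat w-w\|^2\le\|(z-w)_V\|^2+\kappa\tau^2+2\|(z-w)_Q\|^2+2\|z_Q\|^2\le\tau^2\big(2\operatorname{miss}(Q)+7\kappa\big).\tag{8}$$

*The law of $Y$.* Put $v=w-\bar w$, $\rho=\rho(\bar w)$, $u=v/\rho$ and $\chi=\|s\|/\rho$. Then $\|u\|\le1$, and $\chi^2$ is chi-squared with $n$ degrees of freedom. Given $s$, the rows of $X'$ are independent Gaussians with means $s_i\Sigma v/\rho^2$ and covariance $\Sigma-\Sigma uu^\top\Sigma$. Therefore
$$Y\mid s\sim N(\theta,I-uu^\top),\qquad\theta=\frac n{\chi\rho}\,w+\gamma u,\qquad\gamma=\chi-\frac n\chi.$$
Also $\mathbb E\gamma^2=2n/(n-2)\le4$.

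*Removing the correlation.* Let $g\sim N(0,1)$ be independent of everything else. Given $s$, we have $Y+gu\sim N(\theta,I)$. Hence the variables $\phi(Y_j+gu_j)$ are conditionally independent, with means
$$\psi_j=2^{-1/2}\big(1-e^{-\theta_j^2/4}\big)\in[0,\min(1,\theta_j^2)].$$
Since $|\phi|,|\phi'|,|\phi''|\le1$, a second-order Taylor expansion in $g$ gives
$$\big|\mathbb E[\phi(Y_i)\phi(Y_j)\mid s]-\psi_i\psi_j\big|\le u_i^2+u_j^2.$$
By (1), replacing each product in $\Gamma$ by $\psi_i\psi_j$ changes its mean by at most $3\Delta L\|u\|^2\le3\kappa$.

*The terms with $A_r$.* Let $S_r$ be the part of $S$ that is live after stage $r$. A pair of $\mathcal C_r$ inside $S$ joins different components of $H_r[S_r]$. Such pairs therefore contribute at most $\sum_rW_r(S_r)\le10\kappa$. For $j\notin S$ we have $\psi_j\le\gamma^2u_j^2$. So the other pairs contribute at most $2\Delta L\gamma^2$, whose mean is at most $8\kappa$.

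*The terms with $P_r$.* These are all nonnegative. With probability at least $3/4$ we have $|\gamma|\le4$, which forces $\chi\le2\sqrt n$. In that case (2) gives, for every $j\in Q$,
$$|\theta_j|\ge\frac{n\tau}{\chi\rho}-4\ge25\,\frac{\hat\rho(\bar w)}{\rho}-4\ge16,$$
so $\psi_j\ge0.7$. The mean contribution of these terms is thus at least $\operatorname{miss}(Q)/4$.

Together these bounds give $\mathbb E\Gamma\ge\operatorname{miss}(Q)/4-21\kappa$. Now apply (8). ∎

### D.5 The Potential Argument

We first bound the change of $\Phi$ in one update.

- In step 3(b), we have $\eta\le1/2$ and $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$. The structure has at most $D$ edges. So the change is at most $-\eta\Gamma+\eta^2D=-\eta\Gamma+\eta\kappa$.
- In step 3(c), reducing a weighted degree from $x$ to $\Delta_r$ changes $\Phi$ by at most $\Delta_r-x+\Delta_r\ln(x/\Delta_r)\le0$.
- Step 3(d) adds at most $L/d\le\eta\kappa$.

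An update therefore changes $\Phi$ by at most $\eta(2\kappa-\Gamma)$.

We always have $|\Gamma|\le2D\le2d\kappa$, so this change is at most $4\eta d\kappa$. Since $d\le e^\kappa$, the complement of $\mathcal E$ contributes at most $20\eta\kappa e^{-\kappa}$ to the expected change in each task.

On $\mathcal E$, (2) gives $\hat\rho(\hat w)>\sigma/2$. So the loop ended with $\hat\rho(\bar w)\le2\hat\rho(\hat w)$, and
$$8\tau^2\le10^5\big(\Lambda\|\hat w-w\|^2+\sigma^2\big)/n.$$
Define the normalized error of task $t$, and a constant, by
$$\mathcal R_t=\frac n\kappa\min\Big\{\frac{\|\hat w_t-w_t\|^2}{\sigma^2},1\Big\},\qquad c_0=\frac1{2\cdot10^5\Lambda}.$$
Lemma D.4 then gives $\mathbb E\Gamma\ge\kappa(c_0\mathcal R_t-22)$ on the event $\mathcal E_t$ of task $t$.

Initially $\Phi\le4LD$. By (1), changing one edge of the hidden structure raises $\Phi$ by at most $1+3\ln d\le4L$. Let $I_t$ indicate that task $t$ triggers an update. It is determined by the graphs and the first half of the data, so Lemma D.4 applies whatever its value. Sum the changes of $\Phi$, use $\Phi\ge0$, and divide by $\eta\kappa=\kappa^2/D$. We obtain
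$$\mathbb E\sum_tI_t\mathbf 1_{\mathcal E_t}(c_0\mathcal R_t-24)\le4M+20Te^{-\kappa}.\tag{9}$$

*Part (ii).* Here $I_t=1$. The complement of $\mathcal E_t$ contributes at most $5(n/\kappa)e^{-2\kappa}\le5$ to $\mathbb E\mathcal R_t$. So (9) gives $\sum_t\mathbb E\mathcal R_t\le C(T+M)$, as required.

*Part (i).* Let $\mathcal N_t$ be the event $|\|\xi\|^2-n|\le4\kappa$. By Lemma 2.2(b), it fails with probability at most $2e^{-\kappa^2/n}$. On $\mathcal E_t\cap\mathcal N_t$, (4) and $2\delta\sigma\omega\le\omega^2/4+4\delta^2\sigma^2$ give
$$|\hat\rho(\hat w)^2-\sigma^2-\omega^2|\le\omega^2/2+1604\,\sigma^2\kappa/n.$$
Take $n\ge25\kappa/c_0$. On this event there are two cases.

- If $I_t=0$, then $\|\hat w-w\|^2\le\omega^2\le2(B+1604)\sigma^2\kappa/n$, so the task has oracle error.
- If $I_t=1$, then $\|\hat w-w\|^2\ge\omega^2/\Lambda\ge\frac{2(B-1604)}{3\Lambda}\sigma^2\kappa/n$. By the choice of $B$, this gives $c_0\mathcal R_t-24\ge1$.

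Every summand in (9) is at least $-24$. Hence
$$\mathbb E\sum_tI_t\mathbf 1_{\mathcal E_t\cap\mathcal N_t}\le4M+20Te^{-\kappa}+48Te^{-\kappa^2/n}.$$
Adding the expected number of tasks on which $\mathcal E_t\cap\mathcal N_t$ fails proves (i). ∎

## E Proof of Theorem 5.2

We hide the planted submatrix among many exchangeable groups. A learner with oracle error must find a constant fraction of these groups, so it finds the planted one with constant probability.

**A random instance.** Set
$$N=\lceil(d/(100\kappa))^{2-\varepsilon}\rceil,\qquad\beta=\frac1{2-\varepsilon},\qquad q=N^{-\beta}=(1+o(1))\frac{100\kappa}d,$$
$$m=L^2,\qquad d_0=\lceil m/q\rceil,\qquad G=\lfloor\kappa/(4mq)\rfloor,\qquad a^2=800C,\qquad n'=2n.$$
For large $d$ we have $d_0\le\min(N,d/2)$.

An *epoch* consists of $N$ tasks generated as follows. Draw $G$ independent Binomial$(d_0,q)$ sizes, each conditioned to lie in $[0.9m,1.1m]$. This condition has probability $1-o(1)$. Place groups of these sizes on uniformly random disjoint sets of coordinates. They occupy at most $d/300$ coordinates, and the other coordinates are singleton groups that are never active. In each task, activate each of the $G$ groups independently with probability $q$. Let $S_t$ be the union of the active groups, and set $w_t=(a/\sqrt{n'})\mathbf 1_{S_t}$.

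Use $1+\lfloor K/d\rfloor$ independent epochs. Passing between two partitions takes at most $d$ moves, so there are at most $K$ moves. By Chernoff bounds, the following hold in all epochs with probability $1-o(1)$:

- each task has between $\kappa/(5m)$ and $\kappa/(3m)$ active groups;
- each group is active in at most $2qN$ tasks.

In that case $|S_t|\le\kappa_{\mathcal G_t}(w_t)\le\kappa/2$, so the instance is admissible.

Suppose that, for infinitely many $d$, some polynomial-time learner has fewer than $T/2$ expected failures on every admissible instance. In a uniformly chosen epoch, it then succeeds on at least $(1/2-o(1))N$ tasks in expectation.

**The learner finds group 1.** Let $\hat S_t=\{j:\hat w_{t,j}>a/(2\sqrt{n'})\}$. Say that task $t$ *hits* a set $J$ if $|\hat S_t|\le\kappa$ and $|\hat S_t\cap J|\ge m/4$.

Each coordinate of $\hat S_t\triangle S_t$ contributes at least $100C/n$ to the squared error. A successful task therefore has $|\hat S_t\triangle S_t|\le\kappa/100$. An active group that it does not hit contains at least $m/2$ of these coordinates. So the task hits at least
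$$\frac\kappa{5m}-\frac\kappa{50m}\ge\frac\kappa{6m}$$
active groups. If $N'$ tasks of the epoch succeed, then at least $N'\kappa/(12mqN)\ge GN'/(3N)$ distinct groups are hit. The groups are exchangeable. Hence some task of the epoch hits group 1 with probability at least $1/6-o(1)$.

**The test.** We are given $\Xi\in\mathbb R^{N\times N}$. Choose an epoch uniformly and simulate all other epochs exactly. In the chosen epoch, generate groups $2,\dots,G$ and their activations. Choose a uniformly random set $J$ of $d_0$ coordinates outside these groups, and match it at random with the first $d_0$ rows of $\Xi$.

For task $t\in[N]$, we generate all $n'$ samples at once. Draw $y^0\sim N(0,I_{n'})$ and put $o=y^0/\|y^0\|$. With independent $g_j\sim N(0,I_{n'})$, define the design columns by
$$X_j=\Xi_{jt}\,o+(I-oo^\top)g_j\quad(j\in J),\qquad X_j=g_j\quad(j\notin J).$$
The response is $y^0+Xw_t^-$, where $w_t^-$ is the signal of groups $2,\dots,G$. Run the learner, and accept if some task of this epoch hits $J$.

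**The null case.** If $\Xi=Z$, all columns are independent standard Gaussians, independent of $y^0$. So, given the generated groups, $J$ is independent of the learner's input and output. Thus $|\hat S_t\cap J|$ is conditionally hypergeometric. When $|\hat S_t|\le\kappa$, its mean is at most $2\kappa d_0/d=(1+o(1))m/50$. A Chernoff bound shows that the test accepts with probability at most $N2^{-m/4}=o(1)$.

**The planted case.** Let $\Xi=Z+auv^\top$. Take group 1 to be $\{j\in J:u_j=1\}$, active when $v_t=1$. Up to $o(1)$ in total variation, the groups and activations have the law of a true epoch. Condition on them and on $J$. We may assume that group 1 has size at most $1.1m$ and is active in at most $2qN$ tasks.

The simulation is exact when $v_t=0$. When $v_t=1$, let $w^1$ be the signal of group 1, and put $\lambda=\|w^1\|^2=O(m/n)\le1$. Only the law of $(y^0,X_J)$ differs from that of a true task.

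- In a true task, $y^0=X_Jw^1+\xi\sim N(0,(1+\lambda)I)$. Given $y^0$, the rows of $X_J$ are independent Gaussians with means $y^0_iw^1/(1+\lambda)$ and covariance $I-w^1(w^1)^\top/(1+\lambda)$.
- In the simulation, $y^0\sim N(0,I)$. Given $y^0$, the rows are independent Gaussians with means $\sqrt{n'}\,y_i^0w^1/\|y^0\|$ and covariance $I$.

Let $\chi^2$ be chi-squared with $n'$ degrees of freedom, so that $\mathbb E(\chi-\sqrt{n'})^2\le2$. By the chain rule,
$$\mathrm{KL}(\text{true}\,\|\,\text{simulated})=\frac{n'\lambda^2}{2(1+\lambda)}+\frac\lambda2\,\mathbb E\Big(\frac{\chi}{\sqrt{1+\lambda}}-\sqrt{n'}\Big)^2\le n'\lambda^2+2\lambda=O(m^2/n).$$
There are at most $2qN\le2/q$ such tasks. The total divergence is therefore $O(dL^4/(\kappa n))=o(1)$.

By Pinsker's inequality, group 1 is hit with probability at least $1/6-o(1)$. Since group 1 is contained in $J$, the test accepts with at least this probability. This contradicts Hypothesis 5.1. ∎

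## F Proof of Proposition 5.3

A *candidate* is a sequence $(S_1,\dots,S_T)$ obtained as follows. Take a partition sequence with at most $K$ moves. For each $t$, let $S_t$ be a union of groups of the $t$-th partition with $\sum(|b|+L)\le\kappa$.

There are at most $d^d(Td^2+1)^K$ partition sequences. Each $S_t$ uses at most $\kappa/L$ groups, which leaves at most $(d+1)^{\kappa/L}\le e^\kappa$ choices. So the logarithm of the number of candidates is at most
$$\mathcal H=d\ln d+K\ln(Td^2+1)+T\kappa.$$

Let $\hat w_{t,S}$ be the least squares estimator on support $S$, computed from the first half of task $t$. Select the candidate with the least total squared residual on the second halves, and output its estimators. Put
$$\ell_t(S)=\frac{\|y'-X'\hat w_{t,S}\|^2-\sigma^2\|\xi'\|^2}{4\sigma^2},\qquad F_t(S)=\frac n2\ln\Big(1+\frac{\|\Sigma^{1/2}(\hat w_{t,S}-w_t)\|^2}{4\sigma^2}\Big).$$
Condition on the first halves. Integrating over $\xi'$ and then over $X'$ gives $\mathbb Ee^{-\ell_t(S)}=e^{-F_t(S)}$. By independence across tasks and Jensen's inequality,
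$$\mathbb E\max_{\text{candidates}}\sum_t\big(F_t(S_t)-\ell_t(S_t)\big)\le\mathcal H.$$

Let $S_t^*$ be the union of the groups on which $w_t$ is nonzero. The mean of the inverse Wishart distribution gives
$$\mathbb E\ell_t(S_t^*)=\frac n4\cdot\frac{|S_t^*|}{n-|S_t^*|-1}\le\kappa.$$
The selected candidate $(\hat S_t)$ minimizes $\sum_t\ell_t$, so $\mathbb E\sum_tF_t(\hat S_t)\le\mathcal H+T\kappa$. Finally, $F_t(S)\ge\frac n{10}\min\{\|\hat w_{t,S}-w_t\|^2/\sigma^2,1\}$. This gives the stated bound. ∎
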